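\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{indentfirst}

\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{shrinkagain}{Theorem~\ref{thm:shrink}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newcommand{\arxiv}[1]{\href{http://arxiv.org/abs/#1}{\texttt{arXiv:#1}}}

\title{A Superquadratic Lower Bound for Majority in\\
Undirected Monotone Contact Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}



\begin{document}

\maketitle

\begin{abstract}
We prove that every undirected monotone contact network for the majority of
$n$~bits has $\Omega(n^{2+c})$ contacts, where $c > 0$ is a small absolute constant.
This improves the quadratic bound that goes back to Moore and Shannon in 1956,
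a bound that is tight when rectifiers are allowed.
The result follows from a general inequality:
undirected monotone contact networks, with arbitrary repetition of variables,
shrink under random restrictions with an exponent greater than~$2$.
The inequality also gives a superquadratic lower bound on amplification by these networks,
a counterpart of the bound that Boppana obtained for read-once formulas
from his entropy inequality.
\end{abstract}

\section{Introduction}

In this paper,
we prove a shrinkage inequality for monotone contact networks
and apply it to two classical problems,
computing majority and amplifying probabilities.

By a \emph{network} we mean an undirected monotone contact network.
That is a finite undirected multigraph with two terminals $s$ and~$t$
(possibly equal),
in which every edge is labeled by an unnegated Boolean variable.
A variable may label any number of edges.
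The network accepts an input if the edges whose variables equal~$1$ connect $s$ to~$t$.
For a monotone Boolean function~$f$,
let $L(f)$ be the least number of edges in a network that computes~$f$.

An \emph{$\eps$-restriction}~$\rho$ treats the variables independently.
It leaves each one free with probability~$\eps$,
and otherwise fixes it to a uniformly random bit.
Our main inequality is the following.

\begin{theorem}\label{thm:shrink}
There are absolute constants $\gamma > 2$ and~$C$ such that,
for every monotone Boolean function~$f$ and every $0 < \eps \le 1$,
an $\eps$-restriction~$\rho$ satisfies
\[
  \E \, L(f|_\rho) \le C \bigl( \eps^\gamma L(f) + \eps L(f)^{1/\gamma} \bigr) .
\]
\end{theorem}

The next two theorems are consequences.
They have the same exponent~$\gamma$,
and their implied constants are absolute.
Let $T^n_k$ be the function that accepts when at least $k$ of its $n$~inputs equal~$1$.

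\begin{theorem}\label{thm:majority}
Every network for the majority of $n$~bits has $\Omega(n^{1 + \gamma/2})$ edges.
More generally, if $1 \le k \le n$, then
\[
  L(T^n_k) = \Omega\bigl( n \min(k, n - k + 1)^{\gamma/2} \bigr) .
\]
\end{theorem}

Let $\mu_p(f)$ be the probability that $f$ accepts
when its inputs are independent and equal to~$1$ with probability~$p$.

\begin{theorem}\label{thm:amplify}
Let $0 < p < 1$ and $\tau = \min(p, 1 - p)$.
Let $0 < \delta \le \tau/2$ and $0 < \eta \le 1/4$.
If a monotone function~$f$ satisfies
$\mu_{p - \delta}(f) \le \eta$ and $\mu_{p + \delta}(f) \ge 1 - \eta$, then
\[
  L(f) = \Omega\bigl( (\tau/\delta)^{\gamma} \log^2(1/\eta) \bigr) .
\]
\end{theorem}

Both problems can be traced to the work of Moore and Shannon~\cite{MS} on relay networks.
Their bound on the slope of~$\mu_p$ shows that amplifying a gap~$\delta$
around a fixed~$p$ takes $\Omega(\delta^{-2})$ edges.
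Their length--width inequality gives $L(T^n_k) \ge k(n - k + 1)$.
Markov~\cite{Markov} showed that $k(n - k + 1)$ is the exact number of contacts needed
when rectifiers (one-way wires) are allowed.

Valiant~\cite{Valiant} used amplification to build monotone formulas
of size~$O(n^{5.3})$ for majority.
Boppana~\cite{Boppana85} then asked how much amplification is possible.
Using an entropy inequality,
whose one-variable case has a short proof in~\cite{Boppana23},
he showed that read-once monotone formulas need size $\Omega(\delta^{-\alpha})$,
where $\alpha = 1/\log_2(\sqrt{5} - 1) \approx 3.27$.
For general networks he obtained the bound $\Omega(\log^2(1/\eta))$.
Dubiner and Zwick~\cite{DZ97} proved that the two bounds multiply for read-once formulas.
They also constructed networks of size $O(\delta^{-2.99})$
for $p = 1/2$ and constant~$\eta$~\cite{DZ92}.
Thus the entropy bound is false for networks,
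and no exponent above~$2.99$ is possible in our theorems.

For threshold functions,
Halld\'orsson, Radhakrishnan, and Subrahmanyam~\cite{HRS} proved that
$L(T^n_{n-1}) = \Omega(n \log\log\log n)$,
which separates undirected from directed networks.
For majority we know of no earlier lower bound beyond~$\Omega(n^2)$ for general networks.
Theorem~\ref{thm:majority} makes the separation polynomial.
Note that negated variables, like rectifiers,
would allow majority to be computed with $O(n^2)$ edges.

Shrinkage has mostly been studied for formulas.
The exponent is~$2$ for De Morgan formulas, by H\aa stad~\cite{Hastad} and Tal~\cite{Tal},
and it is~$\alpha$ for read-once formulas,
by H\aa stad, Razborov, and Yao~\cite{HRY}.
A network has no decomposition into subformulas,
so we work instead with the expected number of connected components.
Its second derivative bounds the size of a restricted network,
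and we show that this derivative varies little at most scales.
Where it varies little,
we can delete vertices that account for a fixed fraction of it.

Several of our tools come from percolation.
Differentiating the number of components by exploring them is an idea of
Aizenman, Kesten, and Newman~\cite{AKN}.
Our random marks are the ghost field, used much as in Hutchcroft~\cite{Hutchcroft}.
We also use the decision-tree bound of O'Donnell and Servedio~\cite{OS}
and Talagrand's form~\cite{Talagrand} of an inequality of Margulis~\cite{Margulis}.
We prove the versions that we need.
The value of $\gamma - 2$ given by our proof is very small,
and we do not compute it.

\section{Counting components}

This section introduces the component count and shows
that its second derivative is nearly constant at most scales.

Let $G$ be a network, and write $\abs{G}$ for its number of edges.
We call an edge labeled by~$x_i$ an \emph{$i$-edge}, and we call~$i$ its label.
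We identify an input with the set $S = \{ i : x_i = 1 \}$.
Let $G[S]$ be the spanning subgraph formed by the edges with labels in~$S$,
and let $K_G(S)$ be its number of components.
The \emph{volume} of a set of vertices is the sum of their degrees in~$G$,
that is, the number of half-edges at those vertices.

Let $S_p$ contain each label independently with probability~$p$.
Define the polynomial
\[
  \kappa_G(u) = \E \, K_G(S_p) , \qquad \text{where } p = \frac{1 + u}{2} .
\]
The restricted network~$G|_\rho$ is obtained by contracting the edges set to~$1$
and deleting the edges set to~$0$.
Contracting an edge that is present does not change the number of components.
Hence, for an $\eps$-restriction,
\begin{equation}\label{eq:scale}
  \E \, \kappa_{G|_\rho}(u) = \kappa_G(\eps u) .
\end{equation}

Fix an order on the edges.
For an $i$-edge~$e$,
let $G_e[S]$ consist of $G[S \smallsetminus \{i\}]$
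together with the $i$-edges that precede~$e$.
Let $R_e$ be the increasing family of all~$S$ for which
the ends of~$e$ are connected in~$G_e[S]$,
and put $P_e(p) = \Pr[S_p \in R_e]$.
Adding the $i$-edges one at a time shows that
$K_G(S \smallsetminus \{i\}) - K_G(S \cup \{i\})$
is the number of $i$-edges~$e$ with $S \notin R_e$.
Therefore
\begin{equation}\label{eq:deriv}
  2 \kappa_G'(u) = \frac{d}{dp} \, \E \, K_G(S_p) = - \sum_e \bigl( 1 - P_e(p) \bigr) .
\end{equation}
In particular, $\kappa_G$ is convex on~$[-1, 1]$,
and $-\abs{G}/2 \le \kappa_G' \le 0$ there.

Put $\eps_r = 8^{-r}$.
For $r \ge 1$,
let $a_r$ be the average of~$\kappa_G''$ over $[-\eps_r/2, -\eps_r/4]$,
and let $b_r$ be its average over $[-2\eps_r, 2\eps_r]$.

\begin{lemma}\label{lem:flat}
For every $\xi > 0$ there is a positive integer~$J$ such that every network~$G$ satisfies
\[
  b_{J+1} + \sum_{r=1}^{J} \abs{a_r - b_r} \le \xi J \abs{G} .
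\]
\end{lemma}

\begin{proof}
We may assume that $m = \abs{G}$ is positive.
Choose one of the $2m$ half-edges uniformly,
and let $V$ be the volume of the component of~$G[S_p]$ that contains its vertex.
For $j \ge 0$, put
\[
  F_j = V^{-1} \, \mathbf{1}[64^j \le V < 64^{j+1}] ,
  \qquad
  \phi_j(u) = \E \, F_j .
\]
Up to an additive constant, $\kappa_G$ is the finite sum $2m \sum_j \phi_j$.
Let $\pi_j$ be the probability that $F_j \ne 0$ when $u = 0$.
Then $\sum_j \pi_j = 1$.

Let $N = 64^{j+1}$.
To evaluate~$F_j$,
grow the component by querying the labels of edges that touch it,
and stop when it is complete or has volume at least~$N$.
This takes at most~$N$ queries, no label being queried twice.
After padding with dummy queries,
the answers are independent signs $\sigma_1, \dots, \sigma_N$ with mean~$u$,
and $F_j$ is a function of these signs and the half-edge.
Writing $\E_u$ for the corresponding expectation, we have
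\[
  \phi_j(u) = \E_0 \Bigl[ F_j \prod_{l=1}^N (1 + u \sigma_l) \Bigr] ,
  \qquad
  \phi_j'(u) = \frac{1}{1 - u^2} \, \E_u \Bigl[ F_j \sum_{l=1}^N (\sigma_l - u) \Bigr] .
\]
By the Cauchy--Schwarz inequality,
\begin{align}
  \abs{\phi_j(z)} &\le 64^{-j} \sqrt{\pi_j} \, (1 + \abs{z}^2)^{N/2}
    && \text{for complex } z , \label{eq:complex} \\
  \abs{\phi_j'(u)} &\le 10 \cdot 8^{-j}
    && \text{for } {-1/2} \le u \le 1/2 . \label{eq:real}
\end{align}

Fix a positive integer~$D$.
Consider two subintervals of $[-2\eps_r, 2\eps_r]$, each of length at least~$\eps_r/4$.
If $j \le r + D$,
then \eqref{eq:complex} and Cauchy's estimate on circles of radius~$8^{-j}$ give
$\abs{\phi_j'''} = O_D(8^j \sqrt{\pi_j})$ on $[-2\eps_r, 2\eps_r]$.
So the averages of~$\phi_j''$ over the two subintervals differ by
$O_D(8^{j-r} \sqrt{\pi_j})$.
If $j > r + D$,
then by~\eqref{eq:real} each average is at most $80 \cdot 8^{r-j}$ in absolute value.
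Thus the two averages of~$\kappa_G''$ differ by at most~$m d_r$, where
\[
  d_r = 50 \cdot 8^{-D} + C_D \sum_{j \le r + D} 8^{j-r} \sqrt{\pi_j}
\]
and $C_D$ depends only on~$D$.

In particular, $\abs{a_r - b_r}$ and $\abs{b_{r+1} - b_r}$ are at most~$m d_r$.
Also $b_1 \le m$.
So the quantity in the lemma is at most $m (1 + 2 \sum_{r=1}^J d_r)$.
Because $\sum_{j \le J + D} \sqrt{\pi_j} \le \sqrt{J + D + 1}$, we have
\[
  \sum_{r=1}^J d_r \le 50 \cdot 8^{-D} J + O_D(\sqrt{J}) .
\]
Taking $D$ large and then $J$ large proves the lemma.
\end{proof}

\section{Simplifying a restricted network}

This section gives two ways to simplify a network after a restriction.
For a network~$H$,
let $A(H)$ be the average of~$\kappa_H''$ over $[-1/2, -1/4]$,
and let $B(H)$ be its average over $[-1, 1]$.
Both are nonnegative.
The first simplification brings the size down to $O(B(H) + 1)$
without changing the second derivative.

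\begin{lemma}\label{lem:prune}
Let $H$ be a network and $\rho$ a $\frac12$-restriction.
There is a network~$H'$, depending on~$\rho$,
that computes the same function as~$H|_\rho$ and satisfies
\[
  \kappa_{H'}'' = \kappa_{H|_\rho}'' ,
  \qquad
  \E \, \abs{H'} \le 48 B(H) + 12 .
\]
\end{lemma}

\begin{proof}
For each~$i$, replace the $i$-edges by a spanning forest of~$H[\{i\}]$.
The components of every~$H[S]$ keep their vertex sets.
Let $m$ be the new number of edges,
and let $\nu$ be the cycle rank of the new graph
(edges minus vertices plus components).
By~\eqref{eq:deriv} we have $\kappa_H'(-1) = -m/2$.
By convexity,
\[
  \kappa_H'(1) \ge \frac{\kappa_H(1) - \kappa_H(-1)}{2} = \frac{\nu - m}{2} .
\]
Hence $\nu \le 4 B(H)$.

Next, repeatedly delete nonterminal vertices of degree $0$ or~$1$.
Each deletion preserves $\nu$ and the function computed,
and lowers the component count by $1$ or by~$1 - x_i$.
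Call a remaining vertex \emph{special} if it is a terminal or has degree at least~$3$.
A component with no special vertex is a cycle;
in each such component, declare one vertex special.
The edges now split into \emph{threads},
which are paths or cycles that begin and end at special vertices
and have no special vertex inside.

Suppose there are $v$ special vertices and $w$ threads.
They form a multigraph of cycle rank~$\nu$, so $w \le \nu + v$.
At most $\nu + 2$ special vertices have degree less than~$3$,
so $2w \ge 3(v - \nu - 2)$.
It follows that $w \le 6\nu + 6$.

On a given input, call a thread \emph{intact} if all of its edges are present.
A thread with $z$ absent edges contains exactly $z - 1 + \mathbf{1}[z = 0]$
components that have no special vertex,
and $z$ is an affine function of the input.
So the set of intact threads determines the output,
and it determines the component count up to an affine function.
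We may therefore shorten each thread until each of its labels occurs just once,
and discard each thread that has a label set to~$0$ by~$\rho$.
Let $H'$ be the restriction of the resulting network.

All of these steps change $\kappa_{H|_\rho}$ by affine functions.
A thread with $d$ distinct labels contributes
at most $d (3/4)^d \le 2$ edges in expectation.
Thus $\E \, \abs{H'} \le 2w \le 48 B(H) + 12$.
\end{proof}

The second simplification lowers the second derivative.
It relies on the following version of Talagrand's inequality~\cite{Talagrand}.

\begin{lemma}\label{lem:iso}
Let $R$ be an increasing family, let $0 < p \le 1/2$, and put $P = \Pr[S_p \in R]$.
For $S \notin R$, let $N(S)$ be the number of~$j$ with $S \cup \{j\} \in R$.
For $S \in R$, let $N(S) = 0$.
Then
\[
  \E \sqrt{N(S_p)} \ge P (1 - P) .
\]
\end{lemma}

\begin{proof}
We use induction on the number of variables; with no variables both sides vanish.
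Put $q = 1 - p$ and $v = P(1 - P)$.
Fixing the last variable gives two families, with probabilities $P_0 \le P_1$.
Let $d = P_1 - P_0$.
Write $N = N' + I$, where $I \in \{0, 1\}$ is the contribution of the last variable.
Then $\E I = qd$, and by induction
\[
  \E \sqrt{N'} \ge q P_0 (1 - P_0) + p P_1 (1 - P_1) = v - pq d^2 \ge 0 .
\]
Since $\sqrt{N}$ is the length of the vector $(\sqrt{N'}, I)$,
Jensen's inequality gives
\[
  \bigl( \E \sqrt{N} \bigr)^2 \ge (v - pq d^2)^2 + q^2 d^2 \ge v^2 ,
\]
where the last step uses $2vp \le q$.
\end{proof}

\begin{lemma}\label{lem:remove}
For every $\theta > 0$ there is $\beta > 0$ with the following property.
Let $H$ be a network and $\rho$ a $\frac14$-restriction.
There are a network~$H'$ and an integer $Y \ge 0$, depending on~$\rho$,
such that $H'$ computes the same function as~$H|_\rho$ and
\[
  \kappa_{H'}'' = \kappa_{H|_\rho}'' - \frac{Y}{2} ,
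  \qquad
  \E \, Y \ge \beta \bigl( A(H) - \theta \abs{H} \bigr) - 2 .
\]
\end{lemma}

\begin{proof}
Let $m = \abs{H}$.
If $A(H) \le \theta m$, take $H' = H|_\rho$ and $Y = 0$.
So assume that $A(H) > \theta m$.
Define $R_e$ and~$P_e$ for the network~$H$.
By~\eqref{eq:deriv},
\begin{equation}\label{eq:rise}
  \sum_e \bigl( P_e(3/8) - P_e(1/4) \bigr) = \frac{A(H)}{2} > \frac{\theta m}{2} .
\end{equation}
The same identity shows that $A(H) \le 2m$,
so it is enough to obtain $\E \, Y \ge 2 \beta m - 2$.
We first describe the vertices to be deleted, and then show that there are many of them.

\medskip\noindent
\emph{Step 1: removable vertices.}
Let $F$ be a network whose vertices are linearly ordered, and let $i \ne j$.
Call a set~$Z$ of vertices \emph{$(i,j)$-even} if it meets
every component of~$F[\{i\}]$ and every component of~$F[\{j\}]$
in an even number of vertices.
The \emph{boundary} of a set of edges is the set of vertices where it has odd degree.
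Thus $Z$ is $(i,j)$-even exactly when
it is the boundary both of a set of $i$-edges and of a set of $j$-edges.
The $(i,j)$-even sets form a vector space over~$\mathbb{F}_2$.

Call a vertex \emph{$(i,j)$-redundant} if it is the last element of some $(i,j)$-even set.
Such a vertex is not isolated in~$F[\{i\}]$ or in~$F[\{j\}]$.
Call it \emph{removable} if, in addition,
all of its edges have label $i$ or~$j$.

Let $v$ be a removable nonterminal vertex, with labels $i, j$ and even set~$Z$.
Delete~$v$.
Then redraw the $i$-edges in its component of~$F[\{i\}]$
as a tree on the other vertices of that component,
and do the same for~$j$.
We claim that, on every input,
this preserves all connections among the other vertices and creates no new ones.
The claim is clear unless $x_i = x_j = 1$.
For that case, form a bipartite multigraph whose nodes are
the components of~$F[\{i\}]$ on one side and those of~$F[\{j\}]$ on the other.
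Each vertex of~$F$ gives a link between the two components that contain it.
The links in~$Z$ have even degree at every node,
so the link~$v$ lies on a cycle.
Its two ends therefore remain connected without it, which proves the claim.

The vertex~$v$ was isolated exactly when $x_i = x_j = 0$.
So the deletion lowers $K_F$ by $(1 - x_i)(1 - x_j)$,
and it lowers $\kappa_F''$ by~$1/2$.
No vertex acquires a new label, and even sets that avoid~$v$ stay even.
Hence we can delete all of the removable nonterminal vertices, from last to first.

We will choose an order on the vertices of~$H$.
Each vertex of a contraction of~$H$ is a set of vertices of~$H$,
and we order these sets by their first elements.
We let $Y$ be the number of removable nonterminal vertices of~$H|_\rho$,
and we obtain $H'$ by deleting them.

\medskip\noindent
\emph{Step 2: random marks.}
Mark each half-edge of~$H$ independently with probability~$\lambda$, where $0 < \lambda < 1$.
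A vertex or component is marked if it has a marked half-edge.
Let $H^*$ be obtained from~$H$ by identifying all marked vertices.
Define $R_e^* \supseteq R_e$ using $H^*$ in place of~$H$,
and let $P_e^*(p) = \Pr[S_p \in R_e^*]$, the probability being over the marks as well.
The difference $K_H - K_{H^*}$ lies between $0$ and the number of marks.
Integrating~\eqref{eq:deriv} for both networks gives
\begin{equation}\label{eq:close}
  \sum_e \int_0^1 (P_e^* - P_e) \, dp \le 2 \lambda m .
\end{equation}

We also claim that
\begin{equation}\label{eq:lip}
  (P_e^*)'(p) \le 5 \lambda^{-1/2} \qquad \text{for } 1/8 \le p \le 1/2 .
\end{equation}
Indeed, $S \in R_e^*$ exactly when the components of the two ends of~$e$ in~$H_e[S]$
are equal or are both marked.
To decide this, explore each component until it is complete or a marked vertex is reached.
Within one exploration,
each query can be charged to a different half-edge seen before the first mark.
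So the set~$Q$ of labels queried by the two explorations has expected size at most~$2/\lambda$.
As in~\cite{OS}, the unqueried variables contribute nothing to the derivative, and
\[
  (P_e^*)'(p)
  = \frac{1}{p(1-p)} \, \E \Bigl[ \mathbf{1}[S_p \in R_e^*] \sum_{j \in Q} (x_j - p) \Bigr] .
\]
The sum is a stopped martingale with second moment $p(1-p) \, \E \abs{Q}$.
The Cauchy--Schwarz inequality now gives~\eqref{eq:lip}.

\medskip\noindent
\emph{Step 3: many of the functions~$P_e$ rise gradually.}
For $0 < \ell \le 1/8$,
let $\omega_e$ be the maximum of $P_e(p + \ell) - P_e(p)$ over $1/4 \le p \le 3/8$.
For such~$p$ and for $p - \ell \le y \le p$, inequality~\eqref{eq:lip} gives
\[
  P_e(p + \ell) - P_e(p)
  \le P_e^*(p + \ell) - P_e(y)
  \le 10 \ell \lambda^{-1/2} + P_e^*(y) - P_e(y) .
\]
Average over~$y$, take $\lambda = \ell^{4/3}$, and apply~\eqref{eq:close}.
We get $\sum_e \omega_e \le 12 \ell^{1/3} m$.
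Choose~$\ell$, depending only on~$\theta$,
so that at most $\theta m/8$ edges have $\omega_e \ge \theta/12$.

By~\eqref{eq:rise}, at least $\theta m/4$ edges have $P_e(3/8) - P_e(1/4) \ge \theta/4$.
At least $\theta m/8$ of them also have $\omega_e < \theta/12$.
For each of these edges,
$P_e$ needs an interval of length at least~$\ell$
to cross the middle third of $[P_e(1/4), P_e(3/8)]$.
On that interval both $P_e$ and $1 - P_e$ are at least~$\theta/12$.
Hence
\begin{equation}\label{eq:var}
  \sum_e \int_{1/4}^{3/8} P_e (1 - P_e) \, dp \ge c_1 m ,
  \qquad \text{where } c_1 = \frac{\theta \ell}{8} \Bigl( \frac{\theta}{12} \Bigr)^2 .
\end{equation}

\medskip\noindent
\emph{Step 4: many small components are redundant.}
Inequality~\eqref{eq:var} does not involve the marks,
so we are free to choose a new marking probability.
From now on let $\lambda = c_1^2/8$.
Let $N_e$ be the function that Lemma~\ref{lem:iso} associates with~$R_e$.
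It vanishes on~$R_e$, and $\E \, N_e(S_p) = (1 - p) P_e'(p)$.
By that lemma and the Cauchy--Schwarz inequality,
\[
  P_e (1 - P_e)
  \le \E \sqrt{N_e}
  \le \E \bigl[ N_e \, \mathbf{1}[S_p \notin R_e^*] \bigr] + \sqrt{P_e' \, (P_e^* - P_e)}
\]
for $1/4 \le p \le 3/8$.
Sum over~$e$ and integrate over this interval.
By the Cauchy--Schwarz inequality and~\eqref{eq:close},
the last terms contribute at most $\sqrt{m \cdot 2 \lambda m} = c_1 m/2$.
So by~\eqref{eq:var} we can fix $p \in [1/4, 3/8]$ such that $S = S_p$ satisfies
\[
  \sum_e \E \bigl[ N_e \, \mathbf{1}[S \notin R_e^*] \bigr] \ge 4 c_1 m .
\]

For distinct $i, j \notin S$,
let $M_{ij}$ be the set of $i$-edges~$e$ with
$S \notin R_e^*$ and $S \cup \{j\} \in R_e$.
Neither $R_e$ nor~$R_e^*$ depends on the variable that labels~$e$.
Therefore
\[
  \E \sum_{i, j} \abs{M_{ij}} \ge (1 - p) \cdot 4 c_1 m \ge 2 c_1 m .
\]

Order the vertices of~$H$ so that the marked ones come first,
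in a way that depends only on the marks.
Let $H/S$ be the network obtained by contracting the edges of~$H[S]$.
Its marked vertices also come first.
We claim that $H/S$ has at least $\abs{M_{ij}}$ unmarked $(i,j)$-redundant vertices.

For $e \in M_{ij}$, the ends of~$e$ are joined in~$H/S$
by a path made of $j$-edges and earlier $i$-edges.
Let $C_e$ consist of~$e$ and the $i$-edges on this path,
and let $Z_e$ be its boundary.
Then $Z_e$ is also the boundary of the $j$-edges on the path, so it is $(i,j)$-even.
Suppose that the sum of a nonempty collection of the sets~$Z_e$ contains no unmarked vertex.
The corresponding sum of the sets~$C_e$ is a set of $i$-edges
whose last edge is some $e \in M_{ij}$.
Once the marked vertices are identified, this set has even degree everywhere,
so it contains a cycle through~$e$ (possibly a loop).
That gives $S \in R_e^*$, a contradiction.

Thus the sets~$Z_e$ are linearly independent,
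and every nonzero element of their span has an unmarked last vertex.
By Gaussian elimination, the span has a basis with distinct last vertices.
This proves the claim.

Consider the triples $(X, i, j)$ in which $i, j \notin S$ are distinct and
$X$ is an unmarked $(i,j)$-redundant vertex of~$H/S$.
Their expected number is at least~$2 c_1 m$.
A component~$X$ of volume~$v$ in~$H$ belongs to at most $v^2$ triples,
because both labels must occur on edges that touch it.
Given~$S$, it is unmarked with probability $(1 - \lambda)^v$.
The volumes add up to~$2m$.
So the expected number of triples with volume greater than~$W$ is at most
\[
  2m \sup_{v > W} v (1 - \lambda)^v .
\]
Choose~$W$, depending only on~$\theta$, so that this is at most~$c_1 m$.
We can then fix the marks, and with them the order on the vertices,
so that the expected number of triples with volume at most~$W$ is at least~$c_1 m$.

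\medskip\noindent
\emph{Step 5: redundant components become removable.}
Couple $S$ and~$\rho$ using independent uniform numbers $U_l \in [0, 1]$.
Put $l$ in~$S$ if $U_l \le p$.
Let $\rho$ set $x_l = 1$ if $U_l \le 3/8$,
set $x_l = 0$ if $U_l > 5/8$,
and leave $x_l$ free otherwise.
Because $p \le 3/8$, every label in~$S$ is set to~$1$.

Say that a triple $(X, i, j)$ \emph{succeeds} if $i$ and~$j$ are left free
and every other label outside~$S$ on an edge touching~$X$ is set to~$0$.
Given~$S$, a triple with volume at most~$W$ succeeds with probability at least~$4^{-W}$.

If the triple succeeds,
then $X$ is still a single vertex of~$H|_\rho$, merged with nothing else,
and all of its edges have label $i$ or~$j$.
Take a set of $i$-edges and a set of $j$-edges with a common boundary~$Z$ in~$H/S$
whose last element is~$X$.
These edges survive in~$H|_\rho$, where they again have a common boundary.
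That boundary contains~$X$.
Each of its other elements contains an element of $Z \smallsetminus \{X\}$,
and so precedes~$X$.
Hence $X$ is removable in~$H|_\rho$.

A vertex comes from at most two successful triples,
since it determines the pair~$\{i, j\}$.
At most two vertices are terminals.
Thus $\E \, Y \ge \frac12 4^{-W} c_1 m - 2$,
and we may take $\beta = 4^{-W-1} c_1$.
\end{proof}

\section{Proof of the shrinkage inequality}

We now alternate the two simplifications.
This gains a factor of~$2$ over quadratic shrinkage within a bounded number of rounds,
and repeating the gain improves the exponent.

\begin{shrinkagain}
There are absolute constants $\gamma > 2$ and~$C$ such that,
for every monotone Boolean function~$f$ and every $0 < \eps \le 1$,
an $\eps$-restriction~$\rho$ satisfies
\[
  \E \, L(f|_\rho) \le C \bigl( \eps^\gamma L(f) + \eps L(f)^{1/\gamma} \bigr) .
\]
\end{shrinkagain}

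\begin{proof}
Write $f_\eps$ for the result of applying an $\eps$-restriction to~$f$.
Note that an $\eps$-restriction followed by an independent $\eps'$-restriction
is an $\eps\eps'$-restriction.

Let $G$ be a network for~$f$ with $m = L(f)$ edges, and put $H_0 = G$.
Given~$H_r$, apply Lemma~\ref{lem:remove} with $\theta = 1/384$
to obtain a network~$H_r'$ and an integer~$Y_r$.
Then apply Lemma~\ref{lem:prune} to~$H_r'$ to obtain~$H_{r+1}$.
Use a fresh restriction each time,
so that $H_r$ computes~$f_{\eps_r}$, where $\eps_r = 8^{-r}$ as before.
Define
\[
  w_r = \eps_r^{-2} \, \E \abs{H_r} ,
  \qquad
  \Lambda_0 = 0 ,
  \qquad
  \Lambda_{r+1} = \Lambda_r + 8 \eps_r^{-2} \, \E \, Y_r .
\]
By~\eqref{eq:scale} and induction, for $r \ge 1$ we have
\begin{align*}
  \E \, \kappa_{H_{r-1}'}''(u) &= 4 \eps_r^2 \bigl( \kappa_G''(2 \eps_r u) - \Lambda_r \bigr) , \\
  \E \, \kappa_{H_r}''(u) &= \eps_r^2 \bigl( \kappa_G''(\eps_r u) - \Lambda_r \bigr) .
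\end{align*}
Averaging over~$u$ gives
\[
  \E \, B(H_{r-1}') = 4 \eps_r^2 (b_r - \Lambda_r) ,
  \qquad
  \E \, A(H_r) = \eps_r^2 (a_r - \Lambda_r) .
\]
Since $B$ is nonnegative, we have $0 \le \Lambda_r \le b_r$.
Lemmas \ref{lem:prune} and~\ref{lem:remove} give, respectively,
\begin{align*}
  w_r &\le 192 (b_r - \Lambda_r) + 12 \cdot 64^r , \\
  \Lambda_{r+1} - \Lambda_r &\ge 8 \beta \bigl( a_r - \Lambda_r - w_r/384 \bigr) - 16 \cdot 64^r .
\end{align*}
The first inequality implies that
$a_r - \Lambda_r \ge w_r/192 - \abs{a_r - b_r} - 64^r$.
Substituting this into the second, we find an absolute constant~$C_1$ such that
\[
  w_r \le C_1 \bigl( \Lambda_{r+1} - \Lambda_r + \abs{a_r - b_r} + 64^r \bigr) .
\]

Take $J$ from Lemma~\ref{lem:flat} with $\xi = 1/(2 C_1)$.
Summing over~$r$ and using $\Lambda_{J+1} \le b_{J+1}$, we get
\[
  \sum_{r=1}^J w_r
  \le C_1 \Bigl( b_{J+1} + \sum_{r=1}^J \abs{a_r - b_r} + J \cdot 64^J \Bigr)
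  \le J \Bigl( \frac{m}{2} + C_2 \Bigr) ,
\]
where $C_2 = 64^J C_1$.
So $w_r \le m/2 + C_2$ for some~$r$ with $1 \le r \le J$.
Put
\[
  \gamma = 2 + \frac{1}{3J} .
\]
Then $\eps_r^2/2 \le \eps_r^\gamma$.
We have shown that for every monotone~$f$
there is a number $\zeta \in [8^{-J}, 1/8]$, depending on~$f$, such that
\begin{equation}\label{eq:onestep}
  \E \, L(f_\zeta) \le \zeta^\gamma L(f) + C_2 .
\end{equation}

Let $M = 8^{J\gamma}$.
We claim that, for all~$f$ and all $0 < \eps \le 1$,
\[
  \E \, L(f_\eps) \le M \eps^\gamma L(f) + 2 M C_2 (1 - \eps) .
\]
The claim is trivial if $\eps \ge 8^{-J}$.
For smaller~$\eps$ we use induction on $\lceil \log_8(1/\eps) \rceil$.
Take $\zeta$ from~\eqref{eq:onestep},
and apply the induction hypothesis, with parameter~$\eps/\zeta$, to each outcome of~$f_\zeta$.
This gives
\begin{align*}
  \E \, L(f_\eps)
  &\le M (\eps/\zeta)^\gamma \bigl( \zeta^\gamma L(f) + C_2 \bigr) + 2 M C_2 (1 - \eps/\zeta) \\
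  &\le M \eps^\gamma L(f) + M C_2 (2 - \eps/\zeta) ,
\end{align*}
which proves the claim because $\zeta \le 1/2$.
Thus, for an absolute constant~$C_3$,
\begin{equation}\label{eq:weak}
  \E \, L(f_\eps) \le C_3 \bigl( \eps^\gamma L(f) + 1 \bigr) .
\end{equation}

If $L(f) = 0$, the theorem is trivial.
Otherwise put $\zeta_0 = L(f)^{-1/\gamma}$.
For $\eps \ge \zeta_0$ the theorem follows from~\eqref{eq:weak}.
For $\eps < \zeta_0$, first apply a $\zeta_0$-restriction,
after which an optimal network has at most $2 C_3$ edges in expectation.
Each of them survives a further $(\eps/\zeta_0)$-restriction with probability~$\eps/\zeta_0$.
Hence $\E \, L(f_\eps) \le 2 C_3 \, \eps L(f)^{1/\gamma}$.
\end{proof}

\section{Proofs of the lower bounds}

Both lower bounds come from combining~\eqref{eq:weak}
with the length--width inequality of Moore and Shannon~\cite{MS}, which we recall.

\begin{lemma}\label{lem:lw}
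Let $g$ be a nonconstant monotone function, and let $a, b \ge 0$.
If every accepted input has at least $a$~ones
and every rejected input has at least $b$~zeros,
then $L(g) \ge ab$.
\end{lemma}

\begin{proof}
In a network for~$g$, the distance~$D$ from $s$ to~$t$ is finite and at least~$a$.
For each integer~$d$ with $0 \le d < D$,
the edges that join a vertex at distance~$d$ from~$s$ to one at distance $d + 1$
separate the terminals.
These $D$ sets are disjoint, and each has at least $b$~edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Let $f$ be the majority of $n$~bits.
We may assume that $n$ is large.
Apply an $\eps$-restriction with $\eps = 10/\sqrt{n}$.
The number of variables set to~$1$ has mean $n/2 - 5\sqrt{n}$ and variance at most~$n/4$,
and so does the number set to~$0$.
By Chebyshev's inequality,
with probability at least~$1/2$ both numbers are at most $n/2 - \sqrt{n}$.
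In that event Lemma~\ref{lem:lw} applies to the restricted function with $a = b = \sqrt{n}$.
By~\eqref{eq:weak},
\[
  \frac{n}{2} \le C_3 \bigl( 10^\gamma n^{-\gamma/2} L(f) + 1 \bigr) .
\]
Hence $L(f) = \Omega(n^{1 + \gamma/2})$.

Now take a network for~$T^n_k$, and let $h = \min(k, n - k + 1)$.
Since $2h - 1 \le n$,
we can choose at least $n/(4h)$ disjoint groups of $2h - 1$ variables.
Fix all variables outside one group,
to~$0$ if $h = k$ and to~$1$ otherwise.
What remains computes the majority of that group.
So each group labels $\Omega(h^{1 + \gamma/2})$ edges,
and the network has $\Omega(n h^{\gamma/2})$ edges in all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
Independently for each variable,
set it to~$1$ with probability $p - \tau$,
leave it free with probability~$2\tau$,
and set it to~$0$ otherwise.
This does not increase~$L$.
Then apply a $(2\delta/\tau)$-restriction, and call the resulting function~$g$.
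By~\eqref{eq:weak},
\[
  \E \, L(g) \le C_3 \bigl( (2\delta/\tau)^\gamma L(f) + 1 \bigr) .
\]

Altogether, a variable is set to~$1$ with probability $p - 2\delta$
and is free with probability~$4\delta$.
So $\E \, \mu_{1/4}(g) = \mu_{p - \delta}(f)$ and
$\E \, \mu_{3/4}(g) = \mu_{p + \delta}(f)$.
By Markov's inequality, with probability at least~$1/2$ we have both
$\mu_{1/4}(g) \le 4\eta$ and $1 - \mu_{3/4}(g) \le 4\eta$.

An accepted input with $a$~ones forces $\mu_{1/4}(g) \ge 4^{-a}$,
and a rejected input with $b$~zeros forces $1 - \mu_{3/4}(g) \ge 4^{-b}$.
For $\eta < 1/4$, Lemma~\ref{lem:lw} therefore gives
\[
  \frac12 \Bigl( \log_4 \frac{1}{4\eta} \Bigr)^2
  \le C_3 \bigl( (2\delta/\tau)^\gamma L(f) + 1 \bigr) .
\]
This proves the theorem when $\eta$ is at most a suitable absolute constant $\eta_0 > 0$.

If $\eta_0 < \eta \le 1/4$,
take the majority of a constant number of copies of~$f$ on disjoint sets of variables,
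enough to bring both error probabilities below~$\eta_0$.
Substituting networks for these copies into a fixed network for majority
shows that the new function has a network with $O(L(f))$ edges.
The case $\eta = \eta_0$ now completes the proof.
\end{proof}

\end{document}
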